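# On the Asymptotic Power of Pre-training in RL: Sharp Exponents for Unbounded Task Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Pre-training in reinforcement learning (RL) aims to reduce the regret of fine-tuning on a new task. Ye, Chen, Wang and Du (2023) showed that, for bandit tasks with a positive continuous density, the reduction is at most a constant factor as the number of episodes $K$ grows. We determine how far this hardness extends. For tabular MDPs of any fixed size, and densities that are bounded below and lie in $L^q$, the gain can be polynomial in $K$. Its largest possible exponent is $\max\{\frac1{4q-2},\frac{5-2q}{6q}\}$. A gain that holds for *all* large $K$ obeys a second exponent, which we determine for all tabular MDPs when $q\ge(3+\sqrt{17})/4$, and for bandits for every $q>1$. With a square-integrable density, pre-training can gain $K^{1/6}$ infinitely often and $K^{1/20}$ for all $K$, up to logarithms, and neither exponent can be improved. For smaller $q$, two-step MDPs can sustain a strictly larger gain than any bandit.

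## 1 Introduction

An RL agent is often trained on many related environments and then fine-tuned on the one in which it is deployed. If the environments are independent draws from a distribution $\mathbb D$, the most that pre-training can supply is $\mathbb D$ itself. Its value can therefore be measured by a ratio: the regret of an algorithm that does not know $\mathbb D$, divided by that of the best algorithm that does.

Ye et al. (2023, Theorem 4.1) proved that this ratio is asymptotically at most $16$ for bandits whose mean rewards have a positive continuous density on the cube. Their explanation is that the prior holds a fixed amount of information, which the test-time data eventually overwhelms.

This explanation appears to reach well beyond the theorem. It does not mention bandits, and a density in $L^q$ also holds a finite amount of information: its Rényi divergence of order $q$ from the uniform distribution is finite. This leads to the question: *if the task density is bounded below and lies in $L^q$, how much can pre-training help as $K\to\infty$?*

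The question has two readings. The theorem of Ye et al. bounds the *peak* gain, along any sequence of values of $K$. Their motivation concerns a *lasting* gain, which holds for all large $K$. For unbounded densities the two answers differ.

**Main contributions.**

- We bound both gains for tabular MDPs of every fixed size (Theorem 4.1). The algorithm that does not know $\mathbb D$ is ordinary optimistic value iteration.
- We construct distributions that attain the exponents (Theorem 4.2), even against a competitor that knows everything about $\mathbb D$ except one bit. For a two-armed bandit, the density attaining the peak exponent is smooth on the square except at one corner.
- We show that bandits are not the extremal case for the lasting gain. At $q=5/4$ the best exponent for bandits is $0.1500\ldots$, while two-step MDPs reach $1/5$ (Theorem 5.1).

| $q$ | $5/4$ | $3/2$ | $2$ | $3$ |
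|---|---|---|---|---|
| Peak exponent | $1/3$ | $1/4$ | $1/6$ | $1/10$ |
| Lasting exponent | $0.1500\ldots$ (bandits) | $3/2-\sqrt2$ (bandits) | $1/20$ | $1/42$ |

## 2 Related Works

**The value of a prior.** The closest work is Ye et al. (2023). Earlier, Lai (1987) showed that for regular priors the Bayesian regret of a bandit has order $\log^2K$, and that a confidence-bound rule attains it asymptotically. Atsidakou et al. (2023) give finite-time logarithmic bounds. Shufaro et al. (2026) measure the benefit of a prior through the entropy of the optimal policy. In best-arm identification, the behavior of the prior near ties governs the sample complexity (arXiv:2612.24843). We know of no earlier work that determines the largest regret ratio over a class of unbounded densities.

**Favoring one action.** Lattimore (2015) characterized how much regret on other arms must be paid for small regret on a favored arm. Liu and Li (2016) found a similar effect for Thompson sampling. Both directions of our argument build on this trade-off. Here it is integrated over a continuum of tasks and applied across different values of $K$. Our examples also use the idea that knowing the optimal value saves exploration (Bubeck et al., 2013).

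**Gap-dependent regret in RL.** Our baseline is a version of UCBVI (Azar et al., 2017). Its analysis is in the spirit of Simchowitz and Jamieson (2019) and of Dann et al. (2021), who observed that small gaps at irrelevant states are harmless. We prove the form that we need.

## 3 Preliminary and Framework

**Notations.** Throughout, $S,H\ge1$, $A\ge2$ and $q\in(1,\infty)$ are fixed, $K\ge2$, and $\alpha=1/q$. Constants, including those in $\lesssim$ and $\asymp$, may depend on $S,A,H,q$ and on the infimum and $L^q$ norm of the density. The symbols $\tilde O$ and $\tilde\Omega$ also hide powers of $\log K$.

### 3.1 Episodic MDPs

An MDP has $S$ states, $A$ actions, horizon $H$ and initial state $s_1$. Let $\mathcal X$ be the set of triples $x=(h,s,a)$, with $s=s_1$ when $h=1$. Each triple has a reward distributed as $\mathcal N(r(x),1)$, where $r(x)\in[0,1]$. If $h<H$, it also has a transition law $P(\cdot\mid x)$. Dividing rewards by $H$ gives the normalization of Ye et al. and changes no ratio.

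Let $\Omega$ be the set of all such MDPs, a product of intervals and simplices, and let $\mu$ be its uniform probability measure. For $H=1$, $\Omega$ is the cube used by Ye et al.

Write $g(x)=V^*_h(s)-Q^*_h(s,a)$ for the gap of $x$, and $d^\pi(x)$ for the probability that policy $\pi$ visits $x$. The suboptimality of $\pi$ is
$$\Delta(\pi)=V^*-V^\pi=\sum_x d^\pi(x)g(x).$$
An algorithm knows $K$ and chooses a Markov policy $\pi_k$ before each episode. If $T_x$ counts its visits to $x$, its regret on $\mathcal M$ is
$$\mathrm{Reg}_K(\mathcal M,\mathcal A)=\mathbb E\sum_{k=1}^K\Delta(\pi_k)=\sum_x g(x)\,\mathbb E T_x .$$

### 3.2 The Gain from Pre-training

Let $\mathcal P_q$ be the set of distributions whose density $p$ with respect to $\mu$ satisfies $\inf p>0$ and $\|p\|_q<\infty$. Define
$$\mathrm{Reg}_K(\mathbb D,\mathcal A)=\mathbb E_{\mathcal M\sim\mathbb D}\mathrm{Reg}_K(\mathcal M,\mathcal A),\qquad R_K^*(\mathbb D)=\inf_{\mathcal A}\mathrm{Reg}_K(\mathbb D,\mathcal A).$$
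Every first action has a positive expected gap under $\mu$, so $R^*_K(\mathbb D)\gtrsim1$.

The baseline $\hat{\mathcal A}$ does not know $\mathbb D$. Before episode $k$ it has visit counts $N_k$ and empirical estimates $\hat r,\hat P$. It computes backwards
$$\bar Q(x)=\min\{H,\ \hat r(x)+\beta/\sqrt{N_k(x)}+\hat P\bar V_{h+1}(x)\},\qquad \bar V_h(s)=\max_a\bar Q(h,s,a).$$
Here $\bar V_{H+1}=0$, unvisited triples get $\bar Q=H$, and $\beta=C_0\sqrt{\log K}$ for a large $C_0=C_0(S,A,H)$. It then plays greedily, breaking ties uniformly. The **gain from pre-training** is
$$G_K(\mathbb D)=\frac{\mathrm{Reg}_K(\mathbb D,\hat{\mathcal A})}{R^*_K(\mathbb D)} .$$

A large gain should not be an artifact of the baseline. Call $(\mathbb D,\mathbb D')$ a *mirror pair* if $\mathbb D'$ is obtained from $\mathbb D$ by renaming states or actions, and put
$$G_K(\mathbb D,\mathbb D')=\frac{R^*_K\big((\mathbb D+\mathbb D')/2\big)}{R^*_K(\mathbb D)} .$$
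Every algorithm exceeds the optimal regret by at least this factor on one member of the pair. Since $\hat{\mathcal A}$ is invariant under renaming, $G_K(\mathbb D)\ge G_K(\mathbb D,\mathbb D')$.

## 4 Results for Densities in $L^q$

Let $q_0=(3+\sqrt{17})/4\approx1.78$. The peak and lasting exponents are
$$\overline\gamma(q)=\max\Big\{\frac1{4q-2},\ \frac{5-2q}{6q}\Big\},$$
$$\underline\gamma(q)=\begin{cases}\dfrac1{2q(2q+1)},&q\ge q_0,\\[3mm] \max\Big\{\dfrac{(\sqrt{2q-1}-\sqrt{2q-2})^2}{2},\ \dfrac{(\sqrt3-\sqrt{2q-2})^2}{4q+2}\Big\},&q<q_0 .\end{cases}$$

### 4.1 Hardness

**Theorem 4.1.** *Let $\mathbb D\in\mathcal P_q$.*

1. *For every $K$, $G_K(\mathbb D)\le\tilde O(K^{\overline\gamma(q)})$.*
2. *If $H=1$ or $q\ge q_0$, then*
$$\liminf_{K\to\infty}\frac{\log G_K(\mathbb D)}{\log K}\le\underline\gamma(q).$$
*In the remaining cases, the left side is at most $\max\{\underline\gamma(q),\,1/q-1/2\}$.*

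The proof is in Appendix A. It divides $\Omega$ into lines along which one mean reward varies. On some lines, an informed algorithm may explore as though there were only $n<K$ episodes. It then loses about $K/n$ on the part of the line where the neglected action is better. Because the density is bounded below, it can afford few such lines. Because the density lies in $L^q$, few lines cannot carry much of the baseline's regret.

The loss is smaller when the neglected action has little room to be better. This produces the second expression in each maximum.

### 4.2 Improvement

**Theorem 4.2.** *For every $S,A,H$ and $q$, there are mirror pairs $(\mathbb D_1,\mathbb D_1')$ and $(\mathbb D_2,\mathbb D_2')$ in $\mathcal P_q$ such that*

1. *$G_K(\mathbb D_1,\mathbb D_1')\ge\tilde\Omega(K^{\overline\gamma(q)})$ for infinitely many $K$;*
2. *$G_K(\mathbb D_2,\mathbb D_2')\ge\tilde\Omega(K^{\underline\gamma(q)})$ for all $K$.*

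*The density of $\mathbb D_1$ is smooth outside a face of $\Omega$ of codimension two.*

Both exponents tend to $1/2$ as $q\to1$, so pre-training can remove almost all of a $\sqrt K$ regret. Only $O(\log K)$ training tasks, with one episode each, are needed to tell the members of these pairs apart (Appendix B.2).

The examples concentrate on tasks in which two last-step actions, $x_1=(H,s_1,1)$ and $x_2=(H,s_1,2)$, are nearly tied, with $x_1$ ahead and $r(x_1)$ close to $1$. Define nominal rewards $r^\circ$ equal to $1$ at $x_2$ and at every triple with action $1$, and equal to $0$ elsewhere. Let $\eta=1/(5H)$ and $c_i=\sqrt{\iota/i}$, where $\iota=C_1\log K$. The constant $C_1$ is large, and $C_2$ below is large compared with it.

**Algorithm 1** (parameters $w\in(0,1]$ and an integer $n\ge0$). To *fall back* means to run a fresh copy of $\hat{\mathcal A}$ for the remaining episodes. Each stage uses only its own samples.

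1. **Screen.** Play uniformly for $\lceil C_2\log K\rceil$ episodes. Fall back unless every triple has at least $4\iota/\eta^2$ samples and an empirical reward within $3\eta/2$ of $r^\circ$. In the next two stages, play action $1$ everywhere except at $(H,s_1)$.
2. **Compare.** On visits to $(H,s_1)$, alternate between $x_1$ and $x_2$ for at most $n$ pairs. If after $i$ pairs their empirical means differ by more than $2c_i$, commit to the leader.
3. **Trust.** Otherwise keep choosing $x_1$. Fall back if after $i$ samples its empirical mean is below $1-w-c_i$.

The last test resembles the elimination test in the PCE algorithm of Ye et al. The analysis is in Appendix B.

## 5 Results Separating MDPs from Bandits

The restriction in Theorem 4.1(2) cannot be dropped entirely.

**Theorem 5.1.** *Let $S=A=H=2$ and $1<q<3/2$. There is a mirror pair in $\mathcal P_q$ such that, for all $K$,*
$$R^*_K(\mathbb D)=\tilde O(1)\qquad\text{and}\qquad G_K(\mathbb D,\mathbb D')\ge\tilde\Omega\big(K^{3/(2q)-1}\big).$$

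At $q=5/4$ the exponent is $1/5$, whereas $\underline\gamma(5/4)=1/2-\sqrt6/7<0.151$. In a two-step MDP, two actions can lead to the same states with different probabilities. Playing the favored action then reveals the values of the other action's successors, which can certify that the other action is worse. The proof is in Appendix C.

## 6 Conclusion and Future Work

The constant-factor limit on pre-training does not extend to all priors with finite information. For densities in $L^q$ that are bounded below, it is replaced by a polynomial limit. We determined the peak exponent in all cases, and the lasting exponent when $H=1$ or $q\ge q_0$.

The lasting exponent for $H>1$ and $q<q_0$ remains open. We have also not optimized the logarithms or the dependence on $S,A,H$.

## A Omitted Proof for Theorem 4.1

### A.1 Notations and Lemmas

Let $\kappa=2|\mathcal X|$. For a triple $x$, a deterministic Markov policy $\pi$ and $m\ge1$, define
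$$f_m^{x,\pi}(\mathcal M)=\mathbb I\big[\Delta(\pi)\le\kappa\, d^\pi(x)g(x)\big]\cdot\min\Big\{m\,d^\pi(x)g(x),\ \frac1{g(x)}\Big\},$$
with value $0$ if $g(x)=0$. Let
$$U(m)=\sum_{x,\pi}\int p\,f_m^{x,\pi}\,d\mu .$$
The number of terms is a constant.

**Lemma A.1.** *Under $\hat{\mathcal A}$, $\mathbb ET_x\lesssim\log K/g(x)^2$ in every MDP. Moreover, $\mathrm{Reg}_K(\mathbb D,\hat{\mathcal A})\lesssim U(K)\log K$.*

**Lemma A.2.** *We have $U(m)\lesssim m^{\alpha/2}$. For $1\le n\le m\le K$ and $R=R^*_K(\mathbb D)$,*
$$U(m)\le\tilde O\Big(\frac mnR+m^{\alpha/2}\Big(\frac{nR}K\Big)^{1-\alpha}+m^{\alpha/2}\Big(\frac RK\Big)^{(1-\alpha)/3}+\mathbb I[H>1]\,m^{\alpha-1/2}\Big).\tag{1}$$

**Lemma A.3.** *For $0\le\sigma\le\alpha/(1-\alpha)$, put $\theta(\sigma)=\alpha-\sigma(1-\alpha)$ and $\ell(\sigma)=\max\{2+\sigma,3\sigma\}$. Then*
$$\underline\gamma(q)=\max_\sigma\Big[\frac{\theta(\sigma)}2-\frac{\theta(\sigma)}{\theta(\sigma)+\ell(\sigma)}\Big].$$
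*If $q\ge q_0$, then $\alpha-1/2\le\underline\gamma(q)$.*

### A.2 Proof

**Part 1.** Let $e=1/(4q-2)$, so that $\alpha/2-e(1-\alpha)=e$. Apply (1) with $m=K$ and $n=K^{1-e}$. Since $R\gtrsim1$,
$$U(K)/R\le\tilde O\big(K^e+K^{\alpha/2-(1-\alpha)/3}+K^{\alpha/2-(1-\alpha)/2}\big).$$
The middle exponent equals $(5-2q)/(6q)$ and exceeds the last one. Lemma A.1 completes the proof.

**Part 2.** Let $\gamma$ be the limit inferior, and assume $\gamma>0$. Define $\theta$ by
$$\theta/2=\limsup_{m\to\infty}\frac{\log U(m)}{\log m}.$$
Lemmas A.1 and A.2 give $\gamma\le\theta/2\le\alpha/2$, so $\theta=\theta(\sigma)$ for some admissible $\sigma$. Lemma A.1 also gives $R^*_K\le K^{\theta/2-\gamma+o(1)}$.

Fix $\rho\in(\theta/2-\gamma,\ \theta/2)$ and write $\rho=\theta/(\theta+\lambda)$. Let $m\to\infty$ along a sequence with $U(m)=m^{\theta/2+o(1)}$. Take
$$n=m,\qquad K=\lceil m^{\theta/(2\rho)}\rceil=\lceil m^{(\theta+\lambda)/2}\rceil\ge m .$$
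For some $c>0$ and all large $m$, we have $R\le m^{\theta/2-c}$ and hence $R/K\le m^{-\lambda/2}$. The first term of (1) is therefore too small to account for $U(m)$, and one of the other three has exponent at least $\theta/2$.

- For the second term this means $\alpha+(1-\alpha)(2-\lambda)\ge\theta$, that is, $\lambda\le2+\sigma$.
- For the third it means $\alpha-(1-\alpha)\lambda/3\ge\theta$, that is, $\lambda\le3\sigma$.
- For the fourth it means $H>1$ and $\gamma\le\theta/2\le\alpha-1/2$.

Unless the last case holds, every such $\rho$ is at least $\theta/(\theta+\ell(\sigma))$. Letting $\rho\downarrow\theta/2-\gamma$ and applying Lemma A.3 gives $\gamma\le\underline\gamma(q)$. When $q\ge q_0$, the last case gives the same conclusion. ∎

### A.3 Proof of Lemmas

**Proof of Lemma A.1.** Put $b_k(x)=\beta/\sqrt{\max\{1,N_k(x)\}}$, and take $C_0$ large enough that $\beta\ge H$. By Gaussian and Hoeffding tail bounds, and a union bound over sample sizes, the following holds before episode $k$ with probability at least $1-1/K$:
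$$|\hat r(x)-r(x)|+H\|\hat P(\cdot\mid x)-P(\cdot\mid x)\|_1\le b_k(x)\quad\text{for every visited }x.$$
On this event, backward induction gives $Q^*\le\bar Q\le r+2b_k+P\bar V$. If $\pi_k$ selects $x=(h,s,a)$, then
$$g(x)\le\bar Q(x)-Q^{\pi_k}(x)\le2\,\mathbb E^{\pi_k}\Big[\sum_{h'\ge h}b_k(x_{h'})\ \Big|\ x_h=x\Big].$$
Multiply by $d^{\pi_k}(x)$, sum over $k$ and take expectations. For any triple $y$, at most $T_x$ episodes visit both $x$ and $y$, and they have distinct values of $N_k(y)$. Their bonuses at $y$ thus sum to at most $3\beta\sqrt{T_x}$. Hence
$$g(x)\,\mathbb ET_x\le H+6\beta|\mathcal X|\sqrt{\mathbb ET_x}.$$
Since $g(x)\le H$, the first claim follows.

Now fix $\mathcal M$ with positive regret. Choose $x$ maximizing $g(x)\mathbb ET_x$, and let $\bar d=\mathbb ET_x/K$. The policy played in a uniformly random episode has mean occupancy $\bar d$ at $x$, and mean suboptimality at most $|\mathcal X|g(x)\bar d$. So some deterministic $\pi$ satisfies
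$$\kappa g(x)d^\pi(x)-\Delta(\pi)\ge|\mathcal X|g(x)\bar d .$$
For this $\pi$, the indicator in $f^{x,\pi}_K$ equals one and $d^\pi(x)\ge\bar d/2$. Together with the first claim,
$$\mathrm{Reg}_K(\mathcal M,\hat{\mathcal A})\le|\mathcal X|g(x)\mathbb ET_x\lesssim f_K^{x,\pi}(\mathcal M)\log K .$$
Integrating proves the second claim. ∎

**Proof of Lemma A.2.** Fix $x=(h,s,a)$ and $\pi$, and write $f=f_m^{x,\pi}$, $g=g(x)$ and $d=d^\pi(x)$.

*Step 1: lines.* A line $\omega$ fixes every parameter except $t=r(x)\in[0,1]$. Write $|F|$ for the measure of a set $F$ of lines. Along a line, $d$ is constant and $g=(\tau-t)_+$, where
$$\tau=\max_{a'\ne a}Q_h^*(s,a')-PV^*_{h+1}(x)$$
does not depend on $t$. Call $z=1-\tau$ the *headroom* of the line.

Given all parameters except the rewards at $(h,s)$, the variable $\tau$ is a maximum of $A-1$ shifted independent uniform variables. So $z$ has density at most $A$, and
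$$\int_Fz^2\,d\omega\gtrsim|F|^3.\tag{2}$$

Let $q'=1/(1-\alpha)$. Direct integration gives $\int_0^\infty\min\{mdg,1/g\}^{q'}dg\asymp(md)^{(q'-1)/2}$. If $d\le d_0$ on $F$, Hölder's inequality therefore gives
$$\int_Fpf\,d\mu\lesssim(md_0)^{\alpha/2}|F|^{1-\alpha}.\tag{3}$$
In particular, $U(m)\lesssim m^{\alpha/2}$.

*Step 2: points with too little headroom.* Call a point with $f>0$ *exceptional* if $H>1$ and $z<4\kappa g$. Since $z+g=1-t\ge0$, such a point has $z\in[-g,4\kappa g]$. The pair $(z,g)$ has density at most $A$ on $\{g>0\}$. By Hölder's inequality, exceptional points contribute at most a constant times
$$\Big(\int_0^Hg\min\{mg,1/g\}^{q'}dg\Big)^{1-\alpha}\le\tilde O(1+m^{\alpha-1/2}).$$

*Step 3: the price of not exploring.* Fix an algorithm $\mathcal A$ with Bayesian regret at most $2R$. Let $\Lambda(\omega)$ be the integral of its regret over $t\in[0,1]$ on the line $\omega$. Since $p$ is bounded below, $\int\Lambda\,d\omega\lesssim R$.

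Put $c=1/(100\kappa^2)$. We claim that if a line contains a non-exceptional point $t$ with $f>0$ and
$$\mathbb E_tT_x<c\min\{nd,\,g^{-2}\},\tag{4}$$
then
$$\Lambda(\omega)\ge\tfrac1{32}\min\{K/n,\ Kdz^2\}.\tag{5}$$

Let $\epsilon=\max\{(nd)^{-1/2},g\}$ and $Y=\min\{4\kappa\epsilon,z\}$. Here $z\ge0$, because the point is non-exceptional and $\tau\le1$ when $H=1$. For $y\in[Y/2,Y]$, consider $t'=\tau+y\in[0,1]$. Below, $g$ and $\Delta$ are evaluated at $t$.

Moving from $t$ to $t'$ raises the value of any policy $\pi'$ by $(g+y)d^{\pi'}(x)$. Since $\Delta(\pi')\ge g\,d^{\pi'}(x)$,
$$V^{\pi'}(t')\le V^*(t)+y\,d^{\pi'}(x).$$
For the fixed policy $\pi$,
$$V^\pi(t')=V^*(t)-\Delta(\pi)+(g+y)d\ge V^*(t)+yd/2 .$$
Indeed, if $H=1$ then $\Delta(\pi)=gd$. If $H>1$ then $y\ge2\kappa g$, so $\Delta(\pi)\le\kappa dg\le yd/2$.

Let $W=\sum_kd^{\pi_k}(x)$. At $t'$, the total suboptimality of the played policies is nonnegative and at least $y(Kd/2-W)$.

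By (4), $\mathbb E_tW=\mathbb E_tT_x\le cKd$, so $\Pr_t[W\ge Kd/4]\le1/4$. The KL divergence between the interactions at $t$ and $t'$ is
$$\tfrac12(g+y)^2\,\mathbb E_tT_x\le\tfrac12(5\kappa\epsilon)^2c/\epsilon^2=1/8 .$$
Pinsker's inequality gives $\Pr_{t'}[W<Kd/4]\ge1/2$. The regret at $t'$ is therefore at least $yKd/8$. Integrating over $y$ gives $\Lambda\ge KdY^2/32$, which implies (5).

*Step 4: summation.* On a line where (5) fails, every non-exceptional point has regret at least $g\,\mathbb ET_x\ge c(n/m)f$. These points contribute $O(mR/n)$ to $\int pf\,d\mu$.

The lines with $\Lambda\ge K/(32n)$ have measure $O(nR/K)$ by Markov's inequality. By (3), they contribute the second term of (1).

It remains to treat the lines with $\Lambda\ge Kdz^2/32$. Those with $d\le1/m$ contribute $O(1)$ by (3). Split the others into $O(\log K)$ classes $F$ with $d\in(d_0/2,d_0]$ and $d_0\le1$. By (2), $|F|^3\lesssim R/(Kd_0)$. By (3), each class contributes at most a constant times
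$$(md_0)^{\alpha/2}\min\Big\{1,\frac R{Kd_0}\Big\}^{(1-\alpha)/3}\le m^{\alpha/2}(R/K)^b,\qquad b=\min\Big\{\frac\alpha2,\frac{1-\alpha}3\Big\}.$$
If $b=(1-\alpha)/3$, this is the third term of (1). If $b=\alpha/2$, it is at most $R^{\alpha/2}\lesssim R$. The additive constants are absorbed because $R\gtrsim1$. Summing over $x$ and $\pi$ proves (1). ∎

**Proof of Lemma A.3.** Substitute $\sigma=(1-q\theta)/(q-1)$, with $\theta\in[0,1/q]$. The objective becomes the larger of two concave functions,
$$F_1=\frac\theta2-\frac{(q-1)\theta}{2q-1-\theta},\qquad F_2=\frac\theta2-\frac{(q-1)\theta}{3-(2q+1)\theta}.$$
Their stationary points are
$$\theta_1=2q-1-\sqrt{(2q-1)(2q-2)},\qquad\theta_2=\frac{3-\sqrt{6(q-1)}}{2q+1}.$$
The inequality $\theta_1\le1/q$ is equivalent to $2q^2-3q-1\le0$, that is, to $q\le q_0$. For such $q$ both points lie in $[0,1/q]$, and substitution gives the two expressions in $\underline\gamma(q)$.

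For $q\ge q_0$, $F_1$ is increasing and has maximum $1/(2q(2q+1))$. Also, $F_2>F_1$ requires $\sigma>1$, and then $F_2\le\theta/2\le\alpha-1/2$. Finally, $\alpha-1/2\le1/(2q(2q+1))$ is equivalent to $2q^2-3q-1\ge0$. ∎

## B Omitted Proof for Theorem 4.2

### B.1 Construction and Lemmas

Write $r_i=r(x_i)$. Let $\Omega_0$ consist of the MDPs whose mean rewards are within $\eta$ of $r^\circ$ and whose transition probabilities are all at least $1/(2S)$. Fix $\sigma\ge0$ with $\theta=\theta(\sigma)>0$. For $j\ge1$, let $\delta_j=2^{-j}$ and
$$Z_j=\Big\{\mathcal M\in\Omega_0:\ 1-r_1\le\tfrac\eta2\delta_j^\sigma,\quad\tfrac\eta4\delta_j\le r_1-r_2\le\tfrac\eta2\delta_j\Big\}.$$
Then $\mu(Z_j)\asymp\delta_j^{1+\sigma}$.

Choose a smooth $\phi_j:\Omega\to[0,1]$ supported in $Z_j$, with $\int\phi_j\,d\mu\ge\mu(Z_j)/2$. Given a set $J$ of positive integers, let $\mathbb D$ have density proportional to
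$$1+\sum_{j\in J}j^{-2}\delta_j^{-\alpha(1+\sigma)}\phi_j .$$
The $j$th term has $L^q$ norm $O(j^{-2})$, so $\mathbb D\in\mathcal P_q$. Its mass is $\asymp j^{-2}\delta_j^{1-\theta}$. If $\sigma>0$, the sets $Z_j$ accumulate only on the face $r_1=r_2=1$, and the density is smooth elsewhere.

Let $\mathbb D'$ be obtained by exchanging $x_1$ and $x_2$.

**Lemma B.1.** *If some $j\in J$ has $\frac12K^{-1/2}\le\delta_j\le K^{-1/2}$, then $R^*_K((\mathbb D+\mathbb D')/2)\ge\tilde\Omega(K^{\theta/2})$.*

**Lemma B.2.** *Algorithm 1 has regret $\tilde O(1/\delta_j)$ on $Z_j$. If $\delta_j^\sigma\le w$, its regret on $Z_j$ is also $\tilde O(1+n\delta_j)$. Its average regret under $\mu$ is $\tilde O(1+Kw\min\{w^2,1/n\})$, where $1/0=\infty$.*

### B.2 Proof

For any $\delta\in(0,1]$, Lemma B.2 with $w=\delta^\sigma$ gives
$$R^*_K(\mathbb D)\le\tilde O\Big(1+K\delta^\sigma\min\{\delta^{2\sigma},1/n\}+n\delta^{2-\theta}+\sum_{j\in J:\ \delta_j>\delta}\delta_j^{-\theta}\Big).\tag{6}$$

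**Part 1.** Let $J=\{j_1,j_2,\dots\}$ with $j_1=2$ and $j_{i+1}=2^{j_i}$. Take $K=4^{j_i}$ and $\delta=K^{-1/2}$. The last sum in (6) is $O(2^{j_{i-1}})=O(\log K)$.

- If $q\ge5/4$, choose $\sigma=1/(2q-1)$, so that $\theta=\sigma$. Take $n=\lceil K^{1-\theta/2}\rceil$.
- If $q<5/4$, choose $\sigma=2/3$ and $n=0$.

In both cases $\theta/2=\overline\gamma(q)$ and (6) is $\tilde O(1)$. Lemma B.1 gives the claim.

**Part 2.** Let $J$ contain all positive integers, and let $\sigma$ attain the maximum in Lemma A.3. The maximum is positive, so $\theta>0$. With $\ell=\ell(\sigma)$, take $\delta=K^{-1/(\theta+\ell)}$ and $n=\lceil\delta^{-2}\rceil$. Then (6) gives
$$R_K^*(\mathbb D)\le\tilde O(K\delta^\ell+\delta^{-\theta})=\tilde O\big(K^{\theta/(\theta+\ell)}\big).$$
Lemma B.1 applies for every $K$, so the ratio is $\tilde\Omega(K^{\underline\gamma(q)})$. ∎

**Learning the missing bit.** In a training task, play uniformly until step $H$. If the state is then $s_1$, choose $x_1$ or $x_2$ by a fair coin, and record the reward with sign $+$ or $-$ respectively. Otherwise record $0$. This statistic is subgaussian. Its mean is zero under $\mu$, positive under $\mathbb D$ and negative under $\mathbb D'$. For each fixed pair, $O(\log K)$ tasks therefore identify the distribution with error probability $1/K$, which adds at most $H$ to the regret.

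### B.3 Proof of Lemmas

**Proof of Lemma B.1.** Let $\mathcal M\in Z_j$, let $\mathcal M'$ be its mirror image, and put $g=r_1-r_2$. Every policy reaches $(H,s_1)$ with the same probability in both MDPs, and this probability is at least $1/(2S)$. The two gaps of any action there sum to at least $g$. So every policy satisfies
$$\Delta_{\mathcal M}(\pi)+\Delta_{\mathcal M'}(\pi)\ge g/(2S).$$
The KL divergence between the two interactions is at most $Kg^2/2\le1/2$, so their total variation distance is at most $1/2$. The two regrets therefore sum to at least $Kg/(4S)\gtrsim\sqrt K$. Multiplying by the mass $\asymp j^{-2}\delta_j^{1-\theta}$ proves the lemma. ∎

**Proof of Lemma B.2.** With probability at least $1-1/K$, every empirical mean of $i$ samples in the three stages is within $c_i$ of its expectation. The failure of this event costs $O(1)$, so assume that it holds.

*Screening and fallback.* Screening costs $O(\log K)$. On $\Omega_0$, a uniform episode visits each triple with probability at least $1/(2SA)$, so the screen is passed with probability $1-O(1/K)$.

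If the screen is passed, all mean rewards are within $2\eta$ of $r^\circ$. Since $(H-h+1)(1-2\eta)>H-h+2\eta$, action $1$ is then optimal except possibly at $(H,s_1)$, where $x_1$ or $x_2$ is optimal. Only the choice between these two incurs regret in stages 2 and 3. Put $g=|r_1-r_2|$.

A fallback uses fresh data. By Lemma A.1, its expected cost is
$$O\Big(\sum_x\min\{Kg(x),\ \log K/g(x)\}\Big).$$
On $Z_j$, every nonzero gap is $\gtrsim\delta_j$, so this is $\tilde O(1/\delta_j)$. Under $\mu$, each gap has density at most $1$ on $(0,H]$, so the average cost is $\tilde O(1)$.

*Stage 2.* A declared leader is correct, and a leader is declared once $4c_i<g$. The stage thus costs $O(\min\{ng,Kg,\iota/g\})$. Stage 3 is reached only if $g\le4c_n$, where $c_0=\infty$.

*Stage 3 on $Z_j$.* Choosing $x_1$ costs nothing. If $\delta_j^\sigma\le w$, then $r_1\ge1-w$, so the test never causes a fallback. This proves both claims about $Z_j$.

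*Stage 3 in general.* Choosing $x_1$ has a cost only if $r_2>r_1$, in which case $g\le1-r_1$. If $1-r_1\ge2w$, the test causes a fallback once $4c_i<1-r_1$. The stage then costs $O(\min\{Kg,\iota/g\})$, whose average is $\tilde O(1)$.

The remaining tasks have $1-r_1<2w$ and $g\le\min\{2w,4c_n\}$, and each costs at most $Kg$. Integrating over $r_1$ and $g$ gives $\tilde O(Kw\min\{w^2,1/n\})$. ∎

## C Omitted Proof for Theorem 5.1

**Construction.** Call the states at step 2 $u$ and $v$. At step 1, action $i$ has mean reward $r_i$ and leads to $u$ with probability $P_i$. At step 2, action $1$ has means $y_u$ and $y_v$. Put $y=y_u-y_v$.

For $j\ge6$, let $\delta_j=2^{-j}$. Define $Z_j$ by
$$P_1,\,1-P_2\in[0.75,0.85],\quad y_u,y_v\in[0.9,1],\quad y\in[\delta_j,2\delta_j],\quad r_1,r_2\in[1-\delta_j/10,\,1],$$
with both step-2 means of action $2$ in $[0,0.1]$. Then $\mu(Z_j)\asymp\delta_j^3$. Let $\mathbb D\in\mathcal P_q$ have density proportional to
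$$1+\sum_{j\ge6}j^{-2}\delta_j^{-3\alpha}\,\mathbb I[Z_j].$$
Let $\mathbb D'$ be its image under the exchange of $y_u$ and $y_v$. The same distribution results from swapping the names of the step-2 states and of the step-1 actions, so this is a mirror pair.

Whenever action $1$ is optimal at step 2, the first-step values satisfy
$$Q_1-Q_2=r_1-r_2+(P_1-P_2)y.\tag{7}$$

**Regret under the mixture.** On $Z_j$, (7) is at least $0.4\delta_j$. After exchanging $y_u$ and $y_v$, it is at most $-0.4\delta_j$. Choose the largest $\delta_j\le\frac12K^{-1/2}$ with $j\ge6$. The KL divergence between the two interactions is at most $K(2\delta_j)^2/2\le1/2$. As in Lemma B.1,
$$R^*_K\big((\mathbb D+\mathbb D')/2\big)\gtrsim j^{-2}\delta_j^{3(1-\alpha)}\cdot K\delta_j=\tilde\Omega(K^{3\alpha/2-1}).$$

**Regret when $\mathbb D$ is known.** All confidence statements below hold together with probability $1-O(1/K)$.

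First play uniformly for $O(\log K)$ episodes. Fall back unless the resulting confidence intervals certify that $P_1,1-P_2\in[0.7,0.9]$ and that action $1$ is optimal at step 2. Every task in $\bigcup_jZ_j$ passes, because it satisfies these conditions with a constant margin.

Then play action $1$ at both steps. Each of $u$ and $v$ is reached with probability at least $0.1$. After $i$ episodes, $(r_1,y)$ can thus be estimated within $c_i'=C\sqrt{\log K/i}$ in the sup norm. Fall back when the estimate is farther than $c_i'$ from the cone
$$\mathcal C=\{(r,y):\ 0\le10(1-r)\le y\}.$$
Tasks in $Z_j$ have $(r_1,y)\in\mathcal C$. They never fall back, and they incur no regret after screening.

Consider any task that passes the screen and in which action $2$ is better by $g>0$ at step 1. By (7) and $r_2\le1$,
$$g\le\psi(r_1,y),\qquad\text{where }\ \psi(r,y)=1-r-(P_1-P_2)y .$$
The function $\psi$ is $2$-Lipschitz in the sup norm. It is nonpositive on $\mathcal C$, because $P_1-P_2\ge0.4$. Hence $(r_1,y)$ is at distance at least $g/2$ from $\mathcal C$, and the algorithm falls back within $O(\log K/g^2)$ episodes.

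The regret between screening and fallback is $O(\min\{Kg,\log K/g\})$. Its average under $\mu$ is $\tilde O(1)$, as is that of the fallback. Therefore $R^*_K(\mathbb D)=\tilde O(1)$. ∎
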